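# The Price of Compressing Client Preconditioners in Adaptive Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAda² restarts each client's preconditioner in every round, and FedAda²++ also compresses it with SM3. We ask whether this compression changes which problems the method can solve. We study smooth, strongly convex clients that share a minimizer. Without compression, every condition number below $3+2\sqrt2$ is safe. With SM3 on an $n\times n$ layer, $K$ local steps and preconditioner delay $z$, the threshold for safety is
$$1+\Theta\big(n^{-1/6}+\sqrt{z/K}\big),$$
and we compute its limit as $n\to\infty$ exactly. Below our lower bounds on the threshold, the method converges under every client schedule. Above our upper bounds, it fails on quadratics with full participation, however small the local learning rate. Replacing the maxima of SM3 by row sums restores the uncompressed threshold with half the accumulators.

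## 1 Introduction

Cross-device federated learning works with stateless clients that have little memory. Lee, Sharma, Zaheer and Li [1] propose two methods for using adaptive optimizers on both the clients and the server in this setting. FedAda² starts each local preconditioner from zero. FedAda²++ also stores it in compressed form with SM3 [2], keeping one number per row and column of a weight matrix. Their analysis gives both methods the same guarantee, for any client sampling scheme.

A guarantee for every sampling scheme can only hold if the clients agree on a solution, because a scheme may select the same client forever. Suppose then that they share a minimizer and differ only in curvature. FedAvg with small steps solves every smooth, strongly convex problem of this kind. We ask: **when the clients agree on the answer, does compressing the preconditioner change whether the method finds it?**

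It does, and the loss grows with both the width of the layer and the number of local steps. Our contributions are as follows.

- We determine the convergence threshold of FedAda²++ up to absolute constants, jointly in width, local steps and delay. For wide layers we determine it exactly (Theorem 4.1).
- We separate FedAda²++ from FedAda², and show that a different compression has no such loss (Theorem 4.2).
- We prove rates for the full algorithm, with finite local steps and server AdaGrad with momentum. The bound extends to clients with different minimizers (Theorem 4.3). Quadratic counterexamples show that the range of condition numbers is sharp (Theorem 4.4).

## 2 Related Work

**Client-Side Adaptivity.** The server rule comes from FedOpt [3]. Wang et al. [4] introduced restarts of the client state and showed that local adaptivity biases the solution when client minimizers differ. Their convergence theorem assumes that the local update is a contraction, which they check only empirically for adaptive optimizers. Chen, Li and Li [5] make local AMSGrad diverge using three clients, two of them concave. Recent work attributes the bias to correlation between gradients and preconditioners [6], and addresses it by mixing preconditioners [7] or sharing a scalar step size [8].

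**Sign-Based Methods.** A freshly restarted AdaGrad step is close to a sign step. The closest earlier counterexample is due to Karimireddy et al. [9]: signSGD stalls on rank-one quadratics with a common minimizer. Positive results such as [10] assume that each coordinate has the correct sign with probability above one half. Our clients may all have the wrong sign in the same coordinate.

**Memory-Efficient Adaptive Optimizers.** In the centralized analysis of SM3 [2], compression enlarges the regret bound but preserves convergence. We know of no earlier sharp convergence condition for compressed client preconditioners. Blockwise sums of squares are an existing design [11, 12], and only their guarantee here is ours. Our proofs use the sector description of strongly convex gradients, as in [13], and the telescoping argument for AdaGrad [14].

## 3 Restarted and Compressed Client Preconditioners

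The objective is $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$. As in the analysis of [1], clients use full gradients. In round $t$, each client in a nonempty set $\mathcal S^t$ starts from $x_{i,0}=x_{t-1}$ and $\nu_0=0$. For $k=1,\dots,K$ it computes
$$g_k=\nabla F_i(x_{i,k-1}),\qquad x_{i,k}=x_{i,k-1}-\eta_\ell\,\frac{g_k}{\sqrt{\nu_k}+\varepsilon},$$
with entrywise operations and $\varepsilon>0$. Given a delay $1\le z\le K$, the accumulator is refreshed at $k=1,z+1,2z+1,\dots$ and carried over at the other steps.

**Two Refresh Rules.** For a cover $\mathcal C$ of the coordinates, FedAda²++ uses SM3-II:
$$\nu_k(j)=g_k(j)^2+\min_{I\in\mathcal C,\ I\ni j}\ \max_{l\in I}\ \nu_{k-1}(l).\tag{SM3}$$
For a partition of the coordinates into blocks $B$, we also consider
$$\nu_k(j)=\nu_{k-1}(j)+\|g_{k,B}\|^2\qquad(j\in B).\tag{Sum}$$
With single-entry blocks, (Sum) is FedAda² with client AdaGrad. We omit the clipping step that [1] includes for analytical purposes.

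**Server Update.** Let $\Delta_t$ be the mean of $x_{i,K}-x_{t-1}$ over $\mathcal S^t$. Fix $\eta,\tau>0$, $\beta\in[0,1)$ and a scalar $v_0\ge0$, and set $m_0=0$. The server computes
$$m_t=\beta m_{t-1}+(1-\beta)\Delta_t,\qquad h_{t,B}=\Big(v_0+\sum_{r\le t}\|\Delta_{r,B}\|^2\Big)^{1/2}+\tau,\qquad x_t=x_{t-1}+\eta\,\frac{m_t}{h_t}.$$
Under (Sum) the server uses the clients' blocks. Under (SM3) it uses single entries, as in [1].

## 4 Convergence Analyses

**Assumption 1.** Each $F_i$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x_i^*$. We write $\kappa=L/\mu$ and $\delta=(\kappa-1)/(\kappa+1)$.

Call $\kappa$ *safe* if the following holds for every such family with a common minimizer $x^*$, and for every $R_0$. For all sufficiently small $\eta_\ell$, every run with $\|x_0-x^*\|\le R_0$ converges to $x^*$, whatever the sets $\mathcal S^t$. The *threshold* is the supremum of the safe values. Put
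$$q_k=\lceil k/z\rceil,\qquad S=\sum_{k=1}^Kq_k^{-1/2}.$$

**Theorem 4.1 (Threshold of FedAda²++).** *Let $\kappa_n$ be the threshold of (SM3) on $n\times n$ matrices with the row and column cover, and let $\delta_n=(\kappa_n-1)/(\kappa_n+1)$. For all $n\ge3$ and $1\le z\le K$,*
$$\frac1{58}\Big(n^{-1/3}+\frac zK\Big)\le\delta_n^2\le\min\Big\{\frac34,\ 53\Big(n^{-1/3}+\frac zK\Big)\Big\}.$$
*Hence $\kappa_n-1=\Theta(n^{-1/6}+\sqrt{z/K})$. Moreover, $\inf_n\kappa_n=\lim_n\kappa_n=\kappa_\infty$, where*
$$\sqrt{\kappa_\infty}=\min\left\{\sqrt{1+\frac zS}+\sqrt{\frac zS},\ \ \frac{\sqrt K+\sqrt z}{\sqrt K-\sqrt z}\right\}.$$

The second entry is $+\infty$ when $z=K$. In terms of $\delta$, the formula reads
$$\delta_\infty^2=\min\Big\{\frac z{z+S},\ \frac{4zK}{(z+K)^2}\Big\}.$$

**Theorem 4.2 (Sums in place of maxima).** *Under (Sum), every $\kappa<3+2\sqrt2$ is safe, for every partition, $K$ and $z$. On $n\times n$ matrices partitioned into entries or into rows, the threshold tends to $3+2\sqrt2$ as $n\to\infty$.*

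None of these bounds depends on $\varepsilon$ or on the server parameters. Both theorems follow from the next two.

**Theorem 4.3 (Convergence).** *Define $\delta_*$ in any of the following ways:*

- *(a) under (Sum) with any partition, $\delta_*^2=1/2$;*
- *(b) under (SM3) with any cover, $\delta_*=\delta_\infty$;*
- *(c) under (SM3) with a cover that contains a partition into sets of size at most $n$, $\delta_*^2=n^{-1/3}/56$.*

*Suppose that $\sigma=\delta_*^2-\delta^2>0$ and $\eta_\ell\le\sigma\varepsilon/(256\,dK^{5/2}L)$. Fix any point $x^*$, and let $D_t^2$ be the mean of $\|x_i^*-x^*\|^2$ over $\mathcal S^t$. Every run that stays within distance $R$ of $x^*$ up to time $T$ satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|x_t-x^*\|^2\le\frac{80}{\sigma^2}\cdot\frac1T\sum_{t=1}^TD_t^2+\frac{C}{\eta_\ell T},$$
*where $C$ may depend on $R$ but not on $T$, $\eta_\ell$ or the schedule.*

*If $x^*$ is a common minimizer, then for each $R_0$ there is an $R$ such that, for all small $\eta_\ell$, runs starting within $R_0$ of $x^*$ stay within $R$ forever. In particular, $\kappa$ is safe.*

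With a common minimizer, $\min_{t<T}\|\nabla f(x_t)\|^2$ is therefore $O(T^{-1/2})$ for $\eta_\ell=T^{-1/2}$, and $O(1/T)$ for a small constant $\eta_\ell$.

**Theorem 4.4 (Failure).** *Consider $n\times n$ matrices with $n\ge3$, and use the row and column cover for (SM3). Suppose that one of the following holds:*

- *(A) the rule is (SM3), or (Sum) on entries or rows, and $\delta^2>(\lfloor n/2\rfloor+1)/n$;*
- *(B) the rule is (SM3) and $\delta^2\ge53(n^{-1/3}+z/K)$;*
- *(C) the rule is (SM3), $\delta>\delta_\infty$, and $n$ is sufficiently large.*

*Then there are $n^2$ quadratic clients that satisfy Assumption 1, share a minimizer $x^*$, and have the following properties.*

1. *For all small $\eta_\ell$, full participation has a constant run. Its distance from $x^*$ lies in a fixed compact subinterval of $(0,\infty)$.*
2. *In case (A), and in case (C) when $\delta^2>z/(z+S)$, the method diverges for every $\eta_\ell>0$. Full-participation runs from a half-line of initial points have $\|x_t-x^*\|=\Omega(\sqrt t)$.*
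3. *Under (SM3), after adding $n^2$ further such clients, failure is robust. There is an open ball of initial points such that, for all small $\eta_\ell$, some schedule keeps each run bounded and bounded away from $x^*$.*

**Intuitions.** A client's gradient can differ from a multiple of $x-x^*$ by a relative error $\delta$, so it has a squared-error budget of $\delta^2$. One spike of height $H$ in every column costs about $H^2/n$. Because SM3 stores maxima, the spikes damp all the rows containing them by a factor $H$. Reversing a fraction $w$ of the rows costs about $w$, and these rows are left undamped. The reversed rows win once $w>1/H$, and the minimum of $1/H+H^2/n$ has order $n^{-1/3}$. The first $z$ steps cannot be damped, which accounts for the term $z/K$.

The matching guarantee uses a potential that grows like $\|x-x^*\|_3^3$. The exponent $1/6$ reappears there through the inequality $\|y\|_2\le n^{1/6}\|y\|_3$ on a row.

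**Discussion of the Earlier Bound.** Property 1 shows that Theorem 4.1 of [1] does not hold as stated, even with full participation and a common minimizer. Its bounded-gradient assumption can be met by infimal convolution of each quadratic with a large multiple of the norm, which changes nothing near the constant run. A small fixed clipping level never activates on that run. The proof in [1] squares a Lipschitz inequality without squaring its constant $\widetilde L=\Theta(1/\eta_\ell)$. With $\widetilde L^2$ in place, the drift term no longer vanishes. Theorem 4.3 gives conditions under which the claimed rate does hold.

## 5 Numerical Illustration

The values here come from the formulas, and we report no training experiments. When $z$ divides $K$, the wide-layer threshold depends only on the number of refreshes $K/z$.

| Refreshes per round | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
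| FedAda², or row sums | 5.83 | 5.83 | 5.83 | 5.83 | 5.83 |
| FedAda²++ | 5.83 | 4.10 | 2.38 | 1.49 | 1.13 |

**Effect of Delay.** Delayed updates are offered in [1] to save computation. Under SM3 they also improve this worst-case guarantee: with $z=K$, the wide-layer threshold returns to $3+2\sqrt2$.

**A Separation at Practical Width.** Take $n=384$, the hidden width of ViT-S, with $z=1$, any $K\ge12$ and $\kappa=4$. Appendix B gives quadratic clients on which FedAda²++ diverges from a half-line of initial points, for every $\eta_\ell$. On the same clients, FedAda² converges from any bounded set once $\eta_\ell$ is small.

## 6 Conclusion and Future Work

SM3 compression shrinks the range of problems that restarted client adaptivity can solve, and we have determined by how much. The cause is the use of maxima: row sums need $n$ accumulators rather than $2n$ and keep the uncompressed guarantee. Our results are worst-case statements about full gradients and AdaGrad-type rules. We leave open the exact threshold at finite width, the behavior at the threshold itself, and the effects of minibatch noise and of blending different client optimizers.

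## Appendix A: Detailed Proofs of Convergence

Translate so that $x^*=0$. Dividing every $F_i$ and $\varepsilon$ by $(L+\mu)/2$ leaves the iterates unchanged, so we assume $\mu=1-\delta$ and $L=1+\delta\le2$. Then $\nabla F_i-\mathrm{id}$ is $\delta$-Lipschitz, and
$$\|\nabla F_i(x)-x\|\le\delta\|x\|+2\|x_i^*\|.\tag{1}$$
Constants $c,C>0$ may change from line to line. They never depend on $T$, $\eta_\ell$ or the schedule.

### A.1 One Client Round

Let $\nu_k^0$ be the accumulator obtained when all local gradients equal a fixed vector $g$. Define
$$\Psi(g)=\sum_{k=1}^K\frac{g}{\sqrt{\nu_k^0}+\varepsilon},\qquad\psi(r)=\sum_{k=1}^K\frac r{\sqrt{q_k}\,|r|+\varepsilon}.$$
On $(0,\infty)$, $\psi(r)$ increases to $S$ and $\psi(r)/r$ decreases.

Under (Sum), $\Psi(g)_B=\psi(\|g_B\|)\,g_B/\|g_B\|$. Under (SM3),
$$\nu_k^0(j)=g_j^2+(q_k-1)M_j^2,\qquad M_j=\min_{I\ni j}\max_{l\in I}|g_l|\ge|g_j|.\tag{2}$$
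To prove (2), induct on refreshes. For $l\in I$ we have $M_l\le\max_I|g|$, with equality where $|g|$ is largest on $I$. Thus (2) implies $\max_I\nu_k^0=q_k\max_Ig^2$, which gives (2) at the next refresh. In particular, $\Psi(g)_j$ has the sign of $g_j$, and
$$\frac{z|g_j|}{|g_j|+\varepsilon}\le|\Psi(g)_j|\le\psi(|g_j|).\tag{3}$$

Write $u_i(x)=(x-x_{i,K})/\eta_\ell$ for a client that starts at $x$.

**Lemma A.1.** *Let $g=\nabla F_i(x)$, $\gamma=\min\{1,\|g\|/\varepsilon\}$ and $\Lambda=8K^{3/2}\sqrt d\,\eta_\ell$. Put $\xi=\Lambda/\max\{\varepsilon,\ \min_j|g_j|-\Lambda\}$. If $\xi\le1$, then*
$$\|u_i(x)-\Psi(g)\|_\infty\le K\xi\gamma,\qquad\|u_i(x)\|_\infty\le2K\gamma.$$

*Proof.* Let $E_k=\max_{l\le k}\|g_l-g\|$. Then
$$\Big|\sqrt{\nu_k(j)}-\sqrt{\nu_k^0(j)}\Big|\le\sqrt{q_k}\,E_k.$$
For (Sum) this is the triangle inequality. For (SM3) it follows by induction, because minima and maxima are 1-Lipschitz in the maximum norm and each refresh takes the Euclidean norm of a pair.

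Put $s_k=g_k/(\sqrt{\nu_k}+\varepsilon)$ and $s_k^0=g/(\sqrt{\nu_k^0}+\varepsilon)$. Since $\nu_k^0(j)\ge g_j^2$, we have $\|s_k^0\|_\infty\le\gamma$ and
$$|s_k(j)-s_k^0(j)|\le\frac{2\sqrt K E_k}{\sqrt{\nu_k(j)}+\varepsilon}\le\frac{2\sqrt KE_k}{\max\{\varepsilon,\ |g_j|-\sqrt KE_k\}}.$$
Suppose that $\|s_l\|_\infty\le2\gamma$ for all $l<k$. Smoothness gives $E_k\le4K\sqrt d\,\eta_\ell\gamma$. The display then gives $\|s_k-s_k^0\|_\infty\le\xi\gamma$, so $\|s_k\|_\infty\le2\gamma$. Induct on $k$ and sum. ∎

### A.2 The Potentials

Our potentials have the form $\Phi(x)=\sum_B\int_0^{\|x_B\|}p(y)\,dy$, summed over the server's blocks. In the three cases of Theorem 4.3, we take
$$\text{(a) } p(y)=\frac{y^2}{2\psi(y/2)},\qquad\text{(b) } p(y)=\frac{\delta_*^2y^2+2(1-\omega)\varepsilon y}{z},\qquad\text{(c) } p(y)=\frac{5y^2}{7\psi(y)},$$
where $\omega=\sqrt{1-\delta_*^2}$. In each case, $p(y)/y$ is smooth on $[0,\infty)$ and $cy^2\le p(y)\le2y(y+\varepsilon)$. Hence $\Phi$ is nonnegative and coercive, $\nabla\Phi$ is locally Lipschitz, and
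$$\|\nabla\Phi(x)\|\le2\|x\|(\|x\|+\varepsilon).\tag{4}$$

**Lemma A.2.** *In each case, for all $x,g\in\mathbb R^d$,*
$$\langle\nabla\Phi(x),\Psi(g)\rangle\ge\delta_*^2\|x\|^2-\|g-x\|^2.$$

*Proof of (a).* For $y>0$ and real $r$, let $Q=y^2/2-(r-y)^2$. The two monotonicity properties of $\psi$ give
$$p(y)\psi(r)\ge\begin{cases}\min\{y^2/2,\ yr\},&r\ge0,\\ \min\{-y^2/2,\ yr\},&r\le0.\end{cases}$$
We always have $Q\le y^2/2$ and $Q=yr-(r-y/2)^2-y^2/4\le yr$. For $r\le0$ we also have $Q\le-y^2/2$. Thus $p(y)\psi(r)\ge Q$.

Now fix a block and the norms of $x_B$ and $g_B$. Both sides of the claimed inequality for that block are affine in the cosine of the angle between $x_B$ and $g_B$. We have just proved it for cosines $\pm1$, so it holds for all angles. Sum over blocks.

*Proof of (b).* We work in one coordinate, and by symmetry assume $x_j=y\ge0$. The case $g_j=0$ is immediate.

If $g_j=r>0$, let $Q=\delta_*^2y^2-(r-y)^2=2ry-r^2-\omega^2y^2$. Then $Q\le\delta_*^2y^2$ and $Q\le2(1-\omega)ry$. Hence $Q(1+\varepsilon/r)\le zp(y)$, and (3) gives $p(y)\Psi(g)_j\ge Q$.

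If $g_j=-r<0$, then by (3) it suffices to prove $p(y)\psi(r)\le Q'$, where
$$Q'=r^2+2ry+\omega^2y^2\ge\max\{\omega^2y^2,\ 2(1+\omega)ry\}.$$
The map $(b_k)\mapsto1/\sum_kb_k^{-1}$ is concave and homogeneous on positive vectors, hence superadditive. Applying this to $b_k=\sqrt{q_k}+\varepsilon/r$ gives $1/\psi(r)\ge1/S+\varepsilon/(Kr)$. Therefore
$$\frac{Q'}{\psi(r)}\ge\frac{\omega^2y^2}S+\frac{2(1+\omega)\varepsilon y}K.$$
The right side is at least $p(y)$ if $\delta_*^2/\omega^2\le z/S$ and $(1-\omega)/(1+\omega)\le z/K$. These two conditions are equivalent to $\delta_*^2\le z/(z+S)$ and $\delta_*^2\le4zK/(z+K)^2$, which hold by definition.

*Proof of (c).* Fix a set $I$ of the partition contained in the cover. Put
$$e=g-x,\qquad X=\|x_I\|_3,\qquad E=\|e_I\|_2,\qquad M=\|g_I\|_\infty\le X+E.$$
For $j\in I$, let $T_j=x_j^2\,\Psi(g)_j/\psi(x_j)$, with $T_j=0$ if $x_j=0$.

If $x_jg_j<0$, then (3) gives $|T_j|\le\max\{x_j^2,|x_jg_j|\}\le e_j^2$. Otherwise $T_j\ge0$.

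Let $J=\{j\in I:x_j\ne0,\ |e_j|\le|x_j|/2\}$. Since $I$ belongs to the cover, $M_j\le M$ on $I$, so (2) gives $|\Psi(g)_j|\ge|g_j|\psi(M)/M$. For $j\in J$ we have $M\ge|g_j|\ge|x_j|/2$, and hence $\psi(M)\ge\psi(|x_j|)/2$. Thus $T_j\ge|x_j|^3/(4M)$ on $J$.

Outside $J$ we have $|x_j|\le2|e_j|$, so $\|x_J\|_3\ge X-2E$. If $X>0$ and $E\le X/4$, it follows that
$$\sum_{j\in J}T_j\ge\frac{(X/2)^3}{5X}=\frac{X^2}{40}.$$
Otherwise $X^2/40\le\frac25E^2$. In both cases,
$$\sum_{j\in I}T_j\ge\frac{X^2}{40}-\frac75E^2.$$
Multiply by $5/7$, apply Hölder's inequality $X^2\ge n^{-1/3}\|x_I\|_2^2$, and sum over the partition. ∎

### A.3 The Server

**Lemma A.3.** *If $\|x_t\|\le R$ for all $t\le T$, then, with $h_0=\sqrt{v_0}+\tau$,*
$$-\eta\sum_{t=1}^T\langle\nabla\Phi(x_{t-1}),\Delta_t\rangle\le h_0\big(\Phi(x_0)-\Phi(x_T)\big)+C\Big(\sum_{t=1}^T\|\Delta_t\|^2\Big)^{1/2}.$$

*Proof.* Fix a block and drop its index. Let $\phi_t$ be its contribution to $\Phi(x_t)$, let $P_t$ be the corresponding gradient, and put $V^2=\sum_{t\le T}\|\Delta_t\|^2$. We have $h_T-h_0\le V$ and $\|m_T\|\le V$. By Jensen's inequality and the monotonicity of $h_t$,
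$$\sum_t\frac{\|m_t\|^2}{h_t}\le\sum_t\frac{\|\Delta_t\|^2}{h_t}\le2V.$$
We split the sum using
$$\Delta_t=m_t+\frac\beta{1-\beta}(m_t-m_{t-1}).\tag{5}$$
For the first term, smoothness of $\Phi$ on the ball gives
$$-\eta\sum_t\langle P_{t-1},m_t\rangle\le\sum_th_t(\phi_{t-1}-\phi_t)+CV.$$
Since $0\le\phi_t\le C$, summation by parts bounds the right side by $h_0(\phi_0-\phi_T)+CV$. For the second term,
$$-\sum_t\langle P_{t-1},m_t-m_{t-1}\rangle=-\langle P_T,m_T\rangle+\sum_t\langle P_t-P_{t-1},m_t\rangle\le CV,$$
because $\|P_t-P_{t-1}\|\le C\|m_t\|/h_t$. Sum over blocks and apply Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 4.3

Fix a client, and put $g=\nabla F_i(x)$ and $D=\|x_i^*\|$. Since $\sigma\le1/2$, inequality (1) and Young's inequality give
$$\|g-x\|^2\le\Big(\delta^2+\frac\sigma4\Big)\|x\|^2+\frac{18}\sigma D^2.$$
Also, $(\|x\|+\varepsilon)\gamma\le\|x\|+\|g\|\le3\|x\|+2D$. Lemma A.1 and (4) therefore give
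$$|\langle\nabla\Phi(x),u_i(x)-\Psi(g)\rangle|\le\frac{64\,dK^{5/2}\eta_\ell}\varepsilon\big(\|x\|^2+D^2\big)\le\frac\sigma4\big(\|x\|^2+D^2\big).$$
Combining these with Lemma A.2, we obtain
$$\langle\nabla\Phi(x),u_i(x)\rangle\ge\frac\sigma2\|x\|^2-\frac{19}\sigma D^2.\tag{6}$$

Let $X=\sum_{t<T}\|x_t\|^2$ and $Y=\sum_{t\le T}D_t^2$. Lemma A.1 gives $\sum_t\|\Delta_t\|^2\le C\eta_\ell^2(X+Y)$. Average (6) over each $\mathcal S^t$ and insert the result into Lemma A.3. Using
$$C\eta_\ell\sqrt{X+Y}\le\frac{\eta\eta_\ell\sigma}4(X+Y)+C'\eta_\ell,$$
we arrive at
$$\eta\eta_\ell\Big(\frac\sigma4X-\frac{20}\sigma Y\Big)+h_0\Phi(x_T)\le h_0\Phi(x_0)+C'\eta_\ell.\tag{7}$$
This proves the stated bound.

Now suppose that the minimizer is common, so $Y=0$. Choose $R$ such that $\Phi(x)>1+\max_{\|x'\|\le R_0}\Phi(x')$ whenever $\|x\|\ge R-1$. For small $\eta_\ell$, every server step has length at most $1$ by Lemma A.1, and $C'\eta_\ell\le h_0$.

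If $T$ were the first time with $\|x_T\|\ge R-1$, then (7) would apply and give $\Phi(x_T)\le\Phi(x_0)+1$, a contradiction. The run is therefore bounded. By (7), $\sum_t\|x_t\|^2<\infty$, so $x_t\to0$. ∎

## Appendix B: Constructions

We keep the normalization of Appendix A. Here $d=n^2$, and $\mathbf 1$ is the all-ones matrix.

### B.1 From a Template to a Family of Clients

A *template* is a matrix $G$ with nonzero entries and *cost* $\|G-\mathbf 1\|^2/d\le\delta^2$. For $G\ne\mathbf 1$, let $\mathcal R$ be a symmetric orthogonal map of $\mathbb R^d$ that sends the direction of $\mathbf 1$ to that of $G-\mathbf 1$. Then
$$A=\mathrm{id}+\frac{\|G-\mathbf 1\|}{\sqrt d}\,\mathcal R$$
has spectrum in $[\mu,L]$ and satisfies $A\mathbf 1=G$.

Take the $n^2$ clients obtained from $\frac12\langle x,Ax\rangle$ by cyclic shifts of the rows and of the columns. These shifts commute with the client rule and act transitively on the entries. The mean of $u_i(s\mathbf 1)$ is therefore $U(s)\mathbf 1$ for a continuous scalar function $U$. With full participation, a run that starts on the line through $\mathbf 1$ stays on it.

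Let $U^0(s)$ be the mean entry of $\Psi(sG)$, and let $U^0(\infty)$ be its limit.

**Lemma B.1.** *If $U^0(s_1)<0$ for some $s_1>0$, then property 1 of Theorem 4.4 holds, and so does property 3 under (SM3). If $U^0(\infty)<0$, then property 2 holds as well.*

*Proof of property 1.* The mean entry $\bar G$ of $G$ is at least $1-\delta>0$, and $U^0(s)=K\bar Gs/\varepsilon+O(s^2)$ as $s\to0$. So $U^0(s_0)>0$ for some $s_0\in(0,s_1)$. By Lemma A.1, $U(s_0)>0>U(s_1)$ for all small $\eta_\ell$. At a zero $s\in(s_0,s_1)$ of $U$, the run from $s\mathbf 1$ has $\Delta_t=m_t=0$ for all $t$.

*Proof of property 2.* Fix any $\eta_\ell>0$. As $s\to\infty$, the quantity $\xi$ in Lemma A.1 tends to zero, so $U(s)\to U^0(\infty)<0$. On some half-line, the entries of $\Delta_t$ thus lie between two positive constants. A run that starts there has $m_t$ bounded below by a positive constant and $h_t=O(\sqrt t)$. It stays on the half-line and advances by $\Omega(t^{-1/2})$ in round $t$.

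*Proof of property 3.* Put $\bar x=s_1\mathbf 1$. For each coordinate $j$, add one client with template $\mathbf 1-\delta e_j$, where $e_j$ is a standard basis vector. By (2), its value of $\Psi$ at $\bar x$ is $c_1\mathbf 1-c_2e_j$, with $0<c_2<c_1$.

These $d$ vectors span $\mathbb R^d$ and sum to a positive multiple of $\mathbf 1$. Those of the original clients sum to a negative multiple of $\mathbf 1$. Hence $0$ is interior to the convex hull of the vectors $\Psi(\nabla F_i(\bar x))$, and none of them has a zero entry.

By continuity and Lemma A.1, there is $r\in(0,\|\bar x\|/2)$ with the following property. For $\|x-\bar x\|\le r$ and small $\eta_\ell$, all entries of all $u_i(x)$ have magnitude in $[c,C]$, and
$$\max_i\langle x-\bar x,u_i(x)\rangle\ge c\|x-\bar x\|.$$
In each round, sample a single client that attains this maximum. Define
$$\gamma_t=\frac{\eta_\ell}{h_{t,1}},\qquad\lambda_{t,j}=\frac{h_{t,j}}{h_{t,1}},\qquad y_t=x_t-\bar x+\frac{\eta\beta}{1-\beta}\,\frac{m_t}{h_t}.$$
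While the run stays in the ball, $\lambda_{t,j}\in[1/C,C]$, and the entries of $m_t$ and $h_t-h_{t-1}$ are $O(\eta_\ell)$. It follows that $\gamma_{t-1}\le2\gamma_t$, $\lambda_t-\lambda_{t-1}=O(\gamma_t)$ and $y_t=x_t-\bar x+O(\gamma_t)$. By (5),
$$y_t-y_{t-1}=\eta\,\frac{\Delta_t}{h_t}+O(\gamma_t^2).$$
Consequently $W_t=\sum_j\lambda_{t,j}y_{t,j}^2$ satisfies
$$W_t-W_{t-1}\le\gamma_t\big(C\|y_{t-1}\|^2-2\eta c\|y_{t-1}\|+C\gamma_t\big).$$
Shrink $r$ so that $2Cr\le\eta c$. Then $W_t\le W_{t-1}$ unless $\|y_{t-1}\|=O(\eta_\ell)$, in which case $W_t=O(\eta_\ell^2)$. By induction, $W_t\le\max\{W_0,C\eta_\ell^2\}$. A run that starts in a sufficiently small concentric ball therefore never leaves the ball of radius $r$. ∎

### B.2 Proof of Theorem 4.4

By Lemma B.1, it suffices to find templates with negative $U^0$.

**Case (A).** Put $w=(\lfloor n/2\rfloor+1)/n\in(1/2,1)$. Fill $wn$ rows with $-a$ and the remaining rows with $1$. For small $a>0$, the cost $w(1+a)^2$ is below $\delta^2$. Under (SM3), $M_j=|g_j|$ in every entry. Thus $U^0(\infty)=(1-2w)S<0$ for (SM3) and for entrywise sums. For row sums, this value is divided by $\sqrt n$.

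**Templates with spikes.** Let $w\in(0,1)$ be a multiple of $1/n$, and let $a,b>0$ and $H\ge\max\{a,b\}$. Fill $wn$ rows with $-a$ and the remaining rows with $b$. In the remaining rows, replace $n$ entries by $H$, with one in each column and at least one in each such row.

For $g=sG$, we have $M_j=sa$ on the negative rows and $M_j=sH$ elsewhere. Use (2), together with $q_k-1=q_{k-z}$ for $k>z$, to get
$$\text{cost}\le w(1+a)^2+(1-w)(1-b)^2+\frac{(H-1)^2}n,\tag{8}$$
$$U^0(s)\le-w\psi(sa)+(1-w)\Big(\frac{zsb}{sb+\varepsilon}+\frac{bS}H\Big)+\frac Sn.\tag{9}$$

**Case (B).** Take $a=b=1$, $H=n^{1/3}$ and $s=\varepsilon\sqrt{z/K}$. Since $k/z\le q_k\le2K/z$, we have $S\le2\sqrt{Kz}$ and $\psi(s)\ge\sqrt{Kz}/3$. Then (9) gives
$$U^0(s)\le\sqrt{Kz}\,\Big(-\frac w3+\frac zK+4n^{-1/3}\Big).$$
Let $w$ be the least multiple of $1/n$ that exceeds $3z/K+12n^{-1/3}$. Then $U^0(s)<0$, and the cost is at most
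$$4w+n^{-1/3}\le\frac{12z}K+53n^{-1/3}\le\delta^2.$$
This also shows that $w<1$.

**Case (C).** Take $H=n^{1/4}$. As $n\to\infty$, the terms involving $H$ or $n$ in (8) and (9) vanish, and any $w\in(0,1)$ can be approximated by multiples of $1/n$. It therefore suffices to obtain strict inequalities without those terms. Since $\delta>\delta_\infty$, one of two subcases applies.

If $\delta^2>z/(z+S)$, choose $w$ strictly between these two numbers, $b=1$, and $a$ with $w(1+a)^2<\delta^2$. At $s=\infty$, the bound (9) becomes $-wS+(1-w)z<0$.

Otherwise $\delta^2>4zK/(z+K)^2$. With $\omega=\sqrt{1-\delta^2}$, this says that $z/(z+K)<(1-\omega)/2$. Choose $w$ strictly between these two numbers, and take $a=b=\omega$. The cost is
$$(1-\omega)^2+4w\omega<1-\omega^2=\delta^2.$$
The bound (9) becomes $\frac{s\omega}\varepsilon\big(-wK+(1-w)z\big)+O(s^2)$, which is negative for small $s$. Fix such an $s$, and then take $n$ large. ∎

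### B.3 Proofs of Theorems 4.1 and 4.2

Property 1 of Theorem 4.4 rules out safety. Cases (A) and (B) give the upper bounds on $\delta_n^2$, since $(\lfloor n/2\rfloor+1)/n\le3/4$ for $n\ge3$.

Because $z\le S\le K$, we have $\delta_\infty^2\ge z/(2K)$. Parts (b) and (c) of Theorem 4.3 then give
$$\delta_n^2\ge\max\Big\{\frac{n^{-1/3}}{56},\ \frac z{2K}\Big\}\ge\frac1{58}\Big(n^{-1/3}+\frac zK\Big).$$
Part (b) also gives $\kappa_n\ge\kappa_\infty$ for all $n$, while case (C) gives $\limsup_n\kappa_n\le\kappa_\infty$. The formula for $\kappa_\infty$ follows from $\sqrt\kappa=(1+\delta)/\sqrt{1-\delta^2}$. This proves Theorem 4.1.

Theorem 4.2 follows from part (a) and case (A), because $\delta^2=1/2$ corresponds to $\kappa=3+2\sqrt2$. ∎

**The example in Section 5.** For $n=384$ and $z=1$, take $(w,a,b,H)=(1/4,\,0.02,\,1,\,7)$. By (8), the cost is below $0.354$, whereas $\kappa=4$ gives $\delta^2=0.36$. By (9), $U^0(\infty)\le0.75-0.14S$. This is negative for $K\ge12$, where $S>5.6$. Lemma B.1 gives divergence of FedAda²++, and Theorem 4.2 gives convergence of FedAda² on the same clients.
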